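# CONVERGENCE OF NONLINEAR CONJUGATE GRADIENT METHODS TO SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai's generalized Armijo-type line search makes the Fletcher-Reeves (FR) and Polak-Ribière-Polyak (PRP) methods globally convergent, and takes a negative stepsize whenever the search direction is uphill. This paper shows that these negative steps can make a nondegenerate saddle point attracting. Let $\lambda$ be the backtracking factor and $\delta$ the decrease constant. If $\delta\le 1/40$ or $\lambda\le 0.3$, there are open sets of indefinite $2\times2$ Hessians for which the FR method converges linearly to the saddle point from all but an arbitrarily small fraction of the nearby starting points. The same holds for the PRP method, for every $\delta$, if $0.1\le\lambda\le0.35$ and $\lambda\ne\sqrt5-2$. For the nonnegative PRP method and all $\lambda$ and $\delta$, some saddle points attract an open cone of nearby starting points.

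*Key words:* Unconstrained optimization, Conjugate gradient, (generalized) Line search, Negative stepsize, Saddle point.

## 1. Introduction

Let $f$ be a smooth function on $\mathbb R^n$ with gradient $g$. To solve the problem

$$\min f(x), \tag{1.1}$$

a conjugate gradient method starts from $d_1=-g_1$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

The FR method [3] and the PRP method [10, 11] take, respectively,

$$\beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{PRP}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2}. \tag{1.3}$$

Powell [12] showed that the PRP method can cycle among nonstationary points. Gilbert and Nocedal [4] restored convergence with the choice $\max\{\beta^{PRP},0\}$, which we call the PRP+ method. Grippo and Lucidi [5] restored it with a line search that forces the next direction to be downhill. Dai [1] then dropped the descent requirement: if $d_k$ is uphill, his line search backtracks along $-d_k$. He proved that both the FR and PRP methods then satisfy

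$$\liminf_{k\to\infty}\|g_k\|=0, \tag{1.4}$$

provided that $f$ is bounded below and $g$ is Lipschitz continuous near the initial level set.

As far as (1.4) is concerned, negative stepsizes therefore cost nothing. We ask whether they change the *kind* of stationary point that is found.

For other first-order methods, convergence to a strict saddle point is known to be exceptional. It happens only from a null set of starting data for gradient descent with a small constant stepsize [7] and for the heavy-ball method with suitable constant parameters [9]. Muşat and Boumal [8] proved the same for gradient descent with a stabilized Armijo search and almost any initial stepsize. In the counterexamples of [13] and [8, Remark 6], one exceptional stepsize maps a distant open set onto the stable manifold of the saddle point. We know of no earlier result of either kind for the line search of [1].

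There is a simple reason to expect a different answer here. On a quadratic $\frac12x^THx$ one has $x_{k+1}=P_k(H)x_1$, where $P_k(0)=1$ and $P_k$ has leading coefficient $\prod_{i\le k}(-\alpha_i)$. After an odd number of negative steps, $P_k$ has a negative root, and so it can damp a direction of negative curvature. Shugart and Altschuler [14] use prescribed negative stepsizes, in a related spirit, to reach the solutions of min-max problems. In our case the steps are chosen by a line search, and each of them decreases $f$.

We prove that the line search can lock into such a pattern for ever. Theorem 3.1 shows this for the PRP+ method and all line search parameters. Theorems 3.3 and 3.4 treat the FR and PRP methods, for the parameters listed in the abstract. They give Hessians $\mathrm{diag}(\kappa,-\mu)$, with $\mu$ fixed and $\kappa\to\infty$, for which only a fraction $O(\kappa^{-1/2})$ of the nearby starting points can escape. No monotone method can have an escaping fraction of smaller order. All three results are local, depend only on the Hessian at the saddle point, and survive small changes of that Hessian. For the FR and PRP+ methods the negative steps are the cause (Lemma 2.2). The last section discusses a remedy and the parameters not covered.

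## 2. Preliminaries

We use the following line search from [1].

**Line Search (A).** *The parameters are $\lambda\in(0,1)$ and $\delta>0$. Take $\alpha_k=\mathrm{sign}(-g_k^Td_k)\lambda^m$, where $m$ is the first of $0,1,2,\dots$ for which*

$$f(x_k+\alpha_kd_k)-f(x_k)\le-\delta\alpha_k^2\|d_k\|^2. \tag{2.1}$$

From now on $n=2$ and $x=(u,z)$. For $\kappa,\mu,\theta>0$ put

$$H=\mathrm{diag}(\kappa,-\mu),\qquad f_H(x)=\tfrac12x^THx,\qquad \mathcal C_\theta=\{x:|z|\le\theta|u|\}.$$

**Definition 2.1.** *The matrix $H$ is a* trap with slope $\theta$ *for a method if there is $\Delta>0$ with the following property. Let $f$ be $C^2$ near a stationary point $x^*$, with $\|\nabla^2f(x^*)-H\|<\Delta$. Then the method converges R-linearly to $x^*$ from every $x_1\neq x^*$ that is close enough to $x^*$ and satisfies $x_1-x^*\in\mathcal C_\theta$.*

The cone $\mathcal C_\theta$ misses at most a fraction $2/(\pi\theta)$ of any disc centered at the origin. A monotone method cannot converge to $0$ from a point where $f_H<0$, so a trap always has $\theta\le\sqrt{\kappa/\mu}$.

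The next lemma is a form of the familiar growth of negative curvature components; compare [2, 9].

**Lemma 2.2.** *Apply (1.2) to $f_H$ with $\alpha_k\ge0$ and $\beta_k\ge0$ for all $k$. Then $|z_k|$ is nondecreasing. In particular, such a method has no traps.*

*Proof.* Suppose that $z_1>0$, and let $\zeta_k$ be the second component of $d_k$. Then $\zeta_1=\mu z_1$, $z_{k+1}=z_k+\alpha_k\zeta_k$ and $\zeta_{k+1}=\mu z_{k+1}+\beta_{k+1}\zeta_k$. By induction, $\zeta_k>0$ and $z_{k+1}\ge z_k$. The case $z_1<0$ is symmetric, and $z_1=0$ is trivial. ∎

To remove the scale from the iteration, write

$$g=\gamma(1,\eta),\qquad d=-\gamma(r,p),$$

and call $(\eta,r,p)$ the *state*. Starting states have the form $(\eta,1,\eta)$. On $f_H$, a step $\alpha$ with $\omega=\alpha\kappa r$ and $q=1-\omega\ne0$ gives

$$\gamma^+=q\gamma,\qquad \eta^+=\frac{\eta+\alpha\mu p}{q},\qquad r^+=1+\frac{\beta r}{q},\qquad p^+=\eta^++\frac{\beta p}{q}, \tag{2.2}$$

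where

$$\beta^{FR}=q^2\,\frac{1+(\eta^+)^2}{1+\eta^2},\qquad \beta^{PRP}=\frac{q(q-1)+q\eta^+(q\eta^+-\eta)}{1+\eta^2}. \tag{2.3}$$

The line search gives $\alpha$ the sign of $r+\eta p$, and the test (2.1) becomes

$$|\alpha|\,\big[(\kappa+2\delta)r^2+(2\delta-\mu)p^2\big]\le2|r+\eta p|. \tag{2.4}$$

We call the invariant set $\eta=p=0$ the *axis*. On it,

$$\text{FR: }\ r^+=1+(1-\omega)r;\qquad \text{PRP: }\ \beta=\omega(\omega-1),\quad r^+=1-\omega r. \tag{2.5}$$

At a point of the axis, the derivative of $(\eta^+,p^+)$ with respect to $(\eta,p)$ has determinant $\beta/q^2$. For the FR method this is exactly $1$, so attraction to the axis cannot come from the linear terms.

A *passage* is a finite list of stepsizes. It is *strictly selected* at a state if line search (A), started from that state on $f_H$, returns this list, with $q\ne0$ and $g^Td\ne0$ at every step and with no test holding as an equality.

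**Lemma 2.3.** *Consider the FR, PRP or PRP+ method. Let $K_0=\{(\eta,1,\eta):|\eta|\le\eta_0\}$ and let $K$ be a compact set of states. Suppose that one passage is strictly selected on $K_0$ and maps $K_0$ into $\mathrm{int}\,K$. Suppose that a second passage is strictly selected on $K$, maps $K$ into $\mathrm{int}\,K$, and strictly decreases $|\gamma|$. Then $H$ is a trap with any slope $\theta<\kappa\eta_0/\mu$.*

*Proof.* Let $\mathcal B$ be a ball about $x^*$ on which $\|\nabla^2f-H\|\le2\Delta$. If $x$ and $x+\alpha d$ lie in $\mathcal B$, then

$$g(x+\alpha d)=g+\alpha(H+E)d,\qquad f(x+\alpha d)-f(x)=\alpha g^Td+\tfrac12\alpha^2d^T(H+E')d,$$

with $\|E\|,\|E'\|\le2\Delta$. The new state, the ratio $\gamma^+/\gamma$ and each test divided by $\gamma^2$ are thus continuous functions of the old state and of $E,E'$. A passage involves finitely many tests. By compactness, for small $\Delta$ the same two passages are selected for $f$, both end in $K$, and the second multiplies $|\gamma|$ by at most a constant less than $1$. This holds as long as the trial points stay in $\mathcal B$.

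For small $\Delta$ we also have $\|x-x^*\|\le C\|g(x)\|$ in $\mathcal B$. Hence all iterates and trial points of a passage lie within $C'|\gamma|$ of $x^*$, where $\gamma$ is taken at the start of the passage. By induction they stay in $\mathcal B$ if $x_1$ is close to $x^*$, and they converge R-linearly. Finally, $|\eta|=\mu|z|/(\kappa|u|)$ for $f_H$. So for small $\Delta$, the condition $x_1-x^*\in\mathcal C_\theta$ puts the starting state in $K_0$. ∎

We construct $K$ by a normal form argument of Neimark-Sacker type (see [6]). Let $T_\varepsilon(s,y)=(s',y')$, with $s\in\mathbb R$ and $y\in\mathbb R^2$, be analytic in $(\varepsilon,s,y)$ near $(0,s^*,0)$. Let $s'$ be even and $y'$ odd in $y$. Assume that $(s^*,0)$ is a fixed point of $T_0$ at which $\chi=\partial s'/\partial s$ satisfies $|\chi|<1$. Then $T_\varepsilon$ has a nearby fixed point $(s_\varepsilon,0)$. Let $L_\varepsilon$ be $\partial y'/\partial y$ at that point.

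Suppose that $L_0$ is conjugate to a rotation, and let $F$ be the quadratic part of $y\mapsto s'(s^*,y)$ at $\varepsilon=0$. Since $|\chi|<1$, there is a unique quadratic form $h$ with

$$h(L_0y)=\chi h(y)+F(y). \tag{2.6}$$

At $\varepsilon=0$, write the Jacobian determinant of $y\mapsto y'(s^*+h(y),y)$ as $1+J(y)+O(|y|^4)$, with $J$ quadratic. Let $\ell$ be the mean of $J$ over an $L_0$-invariant ellipse, with respect to the angle of rotation.

**Lemma 2.4.** *Suppose that either*

*(a) $L_0$ has spectral radius less than $1$, or*

*(b) $\det L_\varepsilon=1$ for all small $\varepsilon$, $\;0<|\mathrm{tr}\,L_0|<2$, and $\ell<0$.*

*Fix a small $\sigma>0$. Then for all small $\varepsilon,\tau>0$ there is a compact set $K$ with $T_\varepsilon(K)\subset\mathrm{int}\,K$ and*

$$\{|s-s^*|\le\sigma,\ |y|\le\tau\}\subset\mathrm{int}\,K,\qquad K\subset\{|s-s^*|\le3\sigma,\ |y|\le C\tau\},$$

*where $C$ is independent of $\varepsilon$ and $\tau$.*

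*Proof.* In case (a), put $v=s-s_\varepsilon$ and take a norm in which $L_0$ is a contraction. Locally $|v'|\le\bar\chi|v|+C_1\|y\|^2$ and $\|y'\|\le\bar\chi\|y\|$ for some $\bar\chi<1$. So $K=\{|v|\le2\sigma,\ \|y\|\le C_3\tau\}$ works for a suitable $C_3$.

In case (b), solve (2.6) for each $\varepsilon$ and put $v=s-s_\varepsilon-h_\varepsilon(y)$. The eigenvalues $e^{\pm i\phi}$ of $L_\varepsilon$ satisfy $e^{4i\phi}\ne1$. Hence there is a complex coordinate $w$, linear plus cubic in $y$ and smooth in $\varepsilon$, that removes the terms $w^3$, $w\bar w^2$ and $\bar w^3$. We obtain

$$v'=\chi_\varepsilon v+O(v^2+|v||w|^2+|w|^4),\qquad w'=e^{i\phi}w(1+\Omega_\varepsilon|w|^2)+O(|v||w|+|w|^5).$$

The Jacobian determinant of $w\mapsto w(1+\Omega|w|^2)$ is $1+4\,\mathrm{Re}\,\Omega\,|w|^2+O(|w|^4)$. The cubic change of coordinates alters $J$ by a term $D\circ L_0-D$, with $D$ quadratic, and this term has mean zero. Thus $\mathrm{Re}\,\Omega_0$ has the sign of $\ell$. Uniformly for small $\varepsilon$, $v$ and $w$,

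$$|v'|\le\bar\chi|v|+C_1|w|^4,\qquad |w'|\le|w|\exp(C_1|v|-C_0|w|^2),$$

with $\bar\chi<1$ and $C_0>0$. Put $C_2=C_1/(1-\bar\chi)$ and $W=|w|\exp(C_2|v|)$. Then

$$W'\le W\exp(-C_0|w|^2+C_1C_2|w|^4),$$

which is less than $W$ for small $w\ne0$. So $K=\{|v|\le2\sigma,\ W\le C_3\tau\}$ works. ∎

## 3. Main Results

We begin with the PRP+ method, where the mechanism is easiest to see.

**Theorem 3.1.** *For every $\lambda\in(0,1)$ and $\delta>0$, the PRP+ method with line search (A) has a trap.*

*Proof.* Let $a(t)=(1+\sqrt{1+2t})/2$, so that $a(a-1)=t/2$, and put $\psi(t)=a(t)+2\delta t$. Then $\psi(0)=1$ and $\psi(\lambda t)>\lambda\psi(t)$. Let $t=\lambda^m$, where $m\ge0$ is least with $\psi(\lambda^m)<2$. If $m\ge1$, then $\psi(t)>2\lambda$. Set $a=a(t)$ and $\kappa=a/t$.

Since $t(\kappa+2\delta)=\psi(t)$, the test (2.4) strictly selects the step $t$ at the state $(0,1,0)$. This step gives $\beta=t/2$ and $r=1-a<0$. The next step is $-1$, because

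$$(\kappa+2\delta)(a-1)<2(a-1)/t=1/a<2.$$

It has $\omega=\kappa(a-1)=1/2$. Then $\beta^{PRP}=-1/4$, and the PRP+ method restarts. The two steps multiply $\gamma$ by $(1-a)/2$, which has modulus less than $1$.

To first order near $(0,1,0)$, and when $p=\eta$, the two steps multiply the second component of $g$ by $P(-\mu)$, where

$$P(\nu)=1+(1-t/2)\nu-t\nu^2.$$

Let $-\mu$ be the negative root of $P$, and let $K=\{|\eta|\le\tau,\ |r-1|\le\tau,\ |p-\eta|\le\tau^2\}$. For small $\tau$, the passage $(t,-1)$ is strictly selected on $K$. It ends at a state $(\eta',1,\eta')$ with $\eta'=O(\tau^2)$, which lies in $\mathrm{int}\,K$. Lemma 2.3 applies with $\eta_0=\tau$. ∎

The FR and PRP methods do not restart, and for them we use steps of two very different sizes. Fix $\mu>0$, $a>0$ and $b\in\mathbb R$. For large $m$ put $t=\lambda^m$, let $\kappa$ be the larger root of

$$t\kappa=a+b/\kappa, \tag{3.1}$$

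and put $\varepsilon=1/\kappa$. Thus $\kappa\to\infty$ as $m\to\infty$.

A *run* is a fixed list of *short steps* of the form $\pm\lambda^jt$. We require that, on the axis and at $\varepsilon=0$, it takes $r=1$ to $r=0$ with $q\ne0$ at each step. Applied to the state $(0,1,0)$ it then gives $\kappa r=c+O(\varepsilon)$, where $c$ is $b$ times the derivative of the final $r$ with respect to $a$.

A *block* is a step $\pm1$ followed by the run. At the start of a block write $r=\varepsilon s$. The step $\pm1$ gives $r=1+O(\varepsilon)$, so on the axis the block ends with $r=O(\varepsilon)$ again. We use the coordinates $(s,y)$ with

$$y=\sqrt\kappa\,(\eta,p),\qquad\text{or}\qquad y=\Big(\eta,\ \frac{p}{1+\eta^2}\Big). \tag{3.2}$$

The second choice is allowed only if, at $\varepsilon=0$, the run takes $r=1$ to $r=0$ off the axis as well. In both cases (2.2) and (2.3) show that a block is analytic in $(\varepsilon,s,y)$ up to $\varepsilon=0$, with $s'$ even and $y'$ odd in $y$. Let $s'=G(s)$ be its limit on the axis when the first step is $\mathrm{sign}\,s$.

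**Lemma 3.2.** *Consider the FR or PRP method, and suppose that:*

*(i) the orbit $c,G(c),G^2(c),\dots$ converges to a periodic orbit of $G$, and both orbits lie in $0<|s|<1$;*

*(ii) the composition $T_\varepsilon$ of the blocks along the periodic orbit satisfies the hypotheses of Lemma 2.4;*

*(iii) either every short step has $2\lambda<\omega<2$ on the axis at $\varepsilon=0$; or the method is FR, the run is the single step $t$, $a=2$, and $c>4\delta+\frac12$.*

*Then there is $c_0>0$ such that, for all large $m$, $H$ is a trap with slope $c_0\sqrt\kappa$.*

*Proof.* We first check the line search. Let $s$ range over a compact subset of $0<|s|<1$, and let $|\eta|,|p|\le\tau\sqrt\varepsilon$ with $\tau$ and $\varepsilon$ small. The bounds on $\eta$ and $p$ persist through a block, up to a constant factor.

At the start of a block, $r+\eta p$ has the sign of $s$, and (2.4) with $|\alpha|=1$ reads $s^2\le2|s|+O(\varepsilon+\tau^2)$. So the step $\mathrm{sign}\,s$ is strictly selected.

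At a short step, (2.4) tends to $|\alpha\kappa r|\le2$. If $2\lambda<\omega<2$, the listed step passes and all longer trials fail. In the second case of (iii) the longer trials also fail. There $b=-c$ and $r=1+\varepsilon\hat s$, with $\hat s=s(1-|s|)+O(\varepsilon)$. The test for $t$ reads

$$4\delta+2\hat s\le c+O(\varepsilon+\tau^2),$$

and it holds strictly because $s(1-|s|)\le1/4$. The same arguments cover the first run, which starts from $r=1$.

Now take $K$ from Lemma 2.4, with $\sigma$ small. Choose its size in $y$ to be a small constant for the first choice in (3.2), and a small constant times $\sqrt\varepsilon$ for the second. Then the passage defining $T_\varepsilon$ is strictly selected on $K$. It decreases $|\gamma|$, since in the limit the short steps have $|q|\le1$ and the unit steps have $0<q<1$.

Fix $N$ with $|G^N(c)-s^*|<\sigma/2$. The first run and the next $N$ blocks take $(\eta_1,1,\eta_1)$ to a state with

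$$|s-G^N(c)|\le C(\varepsilon+\kappa\eta_1^2),\qquad |\eta|+|p|\le C|\eta_1|.$$

If $|\eta_1|\le c_1\sqrt\varepsilon$ for a small constant $c_1$, this passage is strictly selected and ends in $\mathrm{int}\,K$. Lemma 2.3 gives any slope less than $c_1\sqrt\kappa/\mu$. ∎

**Theorem 3.3.** *Consider the FR method with line search (A), where $\lambda\le0.3$ or $\delta\le1/40$. There are constants $\mu,c_0>0$ and arbitrarily large $\kappa$ such that $\mathrm{diag}(\kappa,-\mu)$ is a trap with slope $c_0\sqrt\kappa$.*

*Proof.* We verify the hypotheses of Lemma 3.2. As noted after (2.5), $\det L_\varepsilon=1$ for all $\varepsilon$.

*Case 1: $\lambda\le0.3$.* Take the run $(t,t,t)$ and the first choice in (3.2). By (2.5), the numbers $\omega_k=ar_k$ satisfy

$$\omega_1=a,\qquad \omega_{k+1}=a+\omega_k(1-\omega_k).$$

On the interval $1.631\le a\le1.632$, the function $\omega_4$ changes sign and has derivative less than $-2$. Let $a$ be its zero. Then $0.6<\omega_2<0.602$ and $1.87<\omega_3<1.872$, so (iii) holds. Moreover, $c$ can be given any value by the choice of $b$. Put $q_k=1-\omega_k$ and

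$$\Gamma_j=\prod_{k=j}^3q_k,\qquad \Gamma=\Gamma_1\in(0,1),\qquad \Sigma=\sum_{j=1}^4\Gamma_j^2,\qquad M=\prod_{k=1}^3(1-2\omega_k)\in(-1.3,-1.2).$$

Let $s<0$. The step $-1$ multiplies $\gamma$ by $1+s$ and gives $r=1+\varepsilon s(1+s)+O(\varepsilon^2)$. During the run the second component of $g$ is constant to leading order. So $\eta$ equals $\Gamma_j\eta'$ before the $j$-th short step, where $\eta'$ is its final value. We linearize $r_{k+1}=1+q_kr_k(1+\eta_{k+1}^2)/(1+\eta_k^2)$, and write $(\eta,p)$ for the scaled vector $y$. The limiting block is

$$\eta'=\frac{\eta-\mu p}{\varrho},\qquad p'=\varrho p+\Sigma\eta',\qquad s'=c+Ms(1+s)+B_4\eta'^2, \tag{3.3}$$

where $\varrho=\Gamma(1+s)$, $B_1=0$, and

$$B_{k+1}=(1-2\omega_k)B_k+(r_{k+1}-1)(\Gamma_{k+1}^2-\Gamma_k^2).$$

The numbers $\Gamma_k^2$ increase, $r_2<1<r_3$, $r_4=0$, and $\omega_2,\omega_3>1/2$. Hence $B_2<0$, $B_3>0$ and $B_4<0$.

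Choose $c=-\frac12+\frac M4$. Then $G(s)+\frac12=M(s+\frac12)^2$. Since $M^2<4$, the orbit of $c$ stays in $(-1,0)$ and converges to $s^*=-\frac12$, where $\chi=0$. This proves (i).

With $\varrho_0=\Gamma/2$, choose $\mu=(1-\varrho_0+\varrho_0^2)/\Sigma$, so that $\mathrm{tr}\,L_0=1$. Equation (2.6) gives $h=B_4\eta^2$. After the substitution $\varrho=\Gamma(\frac12+B_4\eta^2)$, the map $(\eta,p)\mapsto(\eta',p')$ has Jacobian determinant

$$1+\frac{\partial_\eta\varrho}{\varrho}\,(\eta-2\varrho\eta').$$

Thus $J=4B_4\eta(\eta-\Gamma\eta')$. On an invariant ellipse, $\eta$ and $\eta'$ have the same mean square. Since $\Gamma<1$ and $B_4<0$, the Cauchy inequality gives $\ell<0$. This proves (ii).

*Case 2: $\delta\le1/40$.* Take the run $(t)$, with $a=2$, $c=-b=0.619$ and $\mu=2/3$. Then (iii) holds. At $\varepsilon=0$ the short step has $q=-1$ and $\beta=1$ for all $\eta$ and $p$. We may therefore use $y=(\eta,V)$, with $V=p/(1+\eta^2)$.

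Let the block begin with $\alpha=\pm1$, and put $q=1-\alpha s$. This step leads to the state $(\eta',1+\varepsilon\hat s,\hat p)$, where

$$\eta'=\frac{\eta+\alpha\mu V(1+\eta^2)}{q},\qquad \hat s=qs\,\frac{1+\eta'^2}{1+\eta^2},\qquad \hat p=\eta'+qV(1+\eta'^2). \tag{3.4}$$

Up to $O(\varepsilon^2)$, the short step multiplies $\gamma$ by $-1+\varepsilon(c-2\hat s)$ and has

$$\beta=1+\varepsilon\,\frac{4\mu\eta'\hat p-2(c-2\hat s)}{1+\eta'^2}.$$

By (2.2), the limiting block ends at $(s',-\eta',-V')$, where

$$V'=qV+\frac{2\eta'}{1+\eta'^2},\qquad s'=\hat s-c+\frac{2(c-2\hat s)-4\mu\eta'\hat p}{1+\eta'^2}. \tag{3.5}$$

We omit the two minus signs, as they affect neither $|\mathrm{tr}\,L_0|$ nor $\ell$.

On the axis, $G(s)=c-3s(1-|s|)$. The orbit of $c$ begins

$$0.619,\quad -0.088517,\quad 0.861045,\quad 0.260061,\quad 0.041712,\quad 0.499083.$$

The interval $I=[0.49,0.51]$ satisfies

$$G(I)\subset[-0.131,-0.1307],\qquad G^2(I)\subset[0.959,0.961],\qquad G^3(I)\subset[0.503,0.506],$$

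and $|(G^3)'|<0.4$ on $I$. Hence the orbit converges to a cycle $s_1,s_2,s_3$ with $|\chi|<0.4$, which proves (i). Evaluating $G^3(s)-s$ at the endpoints shows that

$$0.504804<s_1<0.504805. \tag{3.6}$$

The unit steps along the cycle are $(\alpha_1,\alpha_2,\alpha_3)=(1,-1,1)$. Put $q_k=1-|s_k|$. The linear part of the $k$-th block is

$$\eta'=(\eta+\alpha_k\mu V)/q_k,\qquad V'=q_kV+2\eta'.$$

In the basis $(1,2),(0,1)$, the product of these three maps is

$$L_0\approx\begin{pmatrix}1.113&-6.164\\0.1552&0.0388\end{pmatrix}.$$

So $1.14<\mathrm{tr}\,L_0<1.16$, and it remains to show that $\ell<0$.

By (3.4) and (3.5), the quadratic part of $s'$ in the $k$-th block is

$$F_k=3q_ks_k\eta^2+(q_ks_k-2c+4\mu)\eta'^2-4\mu\eta'V'.$$

Define quadratic forms $h_k$ by $h_{k+1}(\eta',V')=G'(s_k)h_k(\eta,V)+F_k$ and $h_4=h_1$. Then $h_1$ solves (2.6).

Substitute $s=s_k+h_k$ in the $k$-th block. Its action on $y$ is then the composition of three maps:

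- $(\eta,V)\mapsto(\tilde\eta,V)$, with $\tilde\eta=\eta+\alpha_k\mu V(1+\eta^2)$, of determinant $1+2\alpha_k\mu\eta V$;
- $(\tilde\eta,V)\mapsto(\tilde\eta/q,\,qV)$, with $q=q_k-\alpha_kh_k$, of determinant $1+(V\partial_V-\tilde\eta\,\partial_{\tilde\eta})\log q+O(|y|^4)$;
- a shear, of determinant $1$.

Write $\{X,Y\}=X_\eta Y_V-X_VY_\eta$. The contribution of the $k$-th block to $J$ is therefore

$$\alpha_k\big(2\mu\eta V-\{\eta'V,h_k\}\big).$$

Let $y_1=(\eta_1,V_1)$ be an eigenvector of $L_0$ for the eigenvalue $e^{i\phi}$, and let $y_k=(\eta_k,V_k)$ be its images under the linear blocks. The number $\Phi=\mathrm{Im}(\eta_k\bar V_k)$ is independent of $k$. Use the coordinates $A,\bar A$ defined by $y=Ay_k+\bar A\bar y_k$, for which $\{A,\bar A\}=1/(2i\Phi)$. For real quadratic forms $X$ and $Y$, the mean of $\{X,Y\}$ over $|A|=1$ is then $4\,\mathrm{Im}\big(X(y_k)\overline{Y(y_k)}\big)/\Phi$. With $\hat h_k=h_k(y_k)$ and $Z_k=\eta_{k+1}V_k\overline{\hat h_k}$, we obtain

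$$\frac\ell4=\sum_{k=1}^3\alpha_k\Big(\mu\,\mathrm{Re}(\eta_k\bar V_k)-\frac{\mathrm{Im}\,Z_k}{\Phi}\Big). \tag{3.7}$$

The $\hat h_k$ solve the linear equations $\hat h_{k+1}=G'(s_k)\hat h_k+F_k(y_k)$, $\hat h_4=e^{2i\phi}\hat h_1$. Take $\eta_1=1$, so that $\eta_4=e^{i\phi}\approx0.576+0.817i$. For $s_1$ in (3.6), direct substitution gives the following values, each with a relative error below one percent.

| $k$ | $s_k$ | $\eta_k$ | $V_k$ | $F_k(y_k)$ | $\hat h_k$ |
|---|---|---|---|---|---|
| 1 | $0.504804$ | $1$ | $2.087-0.133i$ | $-97.65+7.64i$ | $-178.7-692.1i$ |
| 2 | $-0.130931$ | $4.829-0.179i$ | $10.692-0.423i$ | $29.42-2.42i$ | $-102.8-12.3i$ |
| 3 | $0.960364$ | $-2.645+0.119i$ | $4.002-0.130i$ | $1.84-4.05i$ | $257.1+24.8i$ |

Hence

$$\mathrm{Im}\,Z_1>6800,\qquad |Z_2|<3100,\qquad |Z_3|<1100,\qquad \mu\sum_{k=1}^3|\eta_kV_k|<45,\qquad 0<\Phi<0.16.$$

By (3.7), $\ell/4<45-2600/0.16<0$. This proves (ii) and completes the proof. ∎

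For the PRP method the same construction gives attraction through the linear terms.

**Theorem 3.4.** *Consider the PRP method with line search (A), where $0.1\le\lambda\le0.35$, $\lambda\ne\sqrt5-2$, and $\delta>0$ is arbitrary. Then the conclusion of Theorem 3.3 holds.*

*Proof.* Take the run $(t,-t,\lambda t)$ and the first choice in (3.2). By (2.5),

$$\omega_1=a,\quad \omega_2=a(a-1),\quad r_3=1+a(a-1)^2,\quad \omega_3=\lambda ar_3,\quad r_4=1-\lambda ar_3^2.$$

For $a>1$ the function $ar_3^2$ has positive derivative. It is less than $2.84$ at $a=1.5$ and greater than $10$ at $a=1.85$. So $r_4=0$ for some $a\in(1.5,1.85)$, and $c$ can again be chosen freely.

We have $0.75<\omega_2<1.58$, $\omega_3=1/r_3<1$ and $\omega_3/\lambda=ar_3>2$. Thus (iii) holds. The product $\Gamma=\prod_{k=1}^3(1-\omega_k)$ vanishes only if $\omega_2=1$. In that case $a=(1+\sqrt5)/2$ and $\lambda=a^{-3}=\sqrt5-2$, which was excluded.

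Put $\beta_{k+1}=\omega_k(\omega_k-1)$ and

$$\Sigma=1+\beta_4\big(1+\beta_3(1+\beta_2)\big).$$

Since $0<\beta_2<1.58$, $\beta_3<0.92$ and $-\frac14\le\beta_4<0$, we have $\Sigma>0$. Choose $\mu=1/\Sigma$.

For $s<0$, the step $-1$ has $\beta=s(1+s)+O(\varepsilon)$ and gives $r=1+\varepsilon s^2+O(\varepsilon^2)$. The second component of $g$ is again constant to leading order during the run. Hence, for some constant $M$, the limiting block is

$$\eta'=\frac{\eta-\mu p}{\Gamma(1+s)},\qquad p'=\Sigma\eta'+\frac{\beta_2\beta_3\beta_4}{\Gamma}\,sp,\qquad s'=c+Ms^2+O(|y|^2).$$

At $s=0$ the linear map in $y$ has trace zero and determinant zero. Take $c<0$ small. The orbit of $c$ under $G(s)=c+Ms^2$ stays negative and converges to a fixed point $s^*=c+O(c^2)$, which gives (i). Both $\chi$ and the spectral radius of $L_0$ tend to zero with $c$. So case (a) of Lemma 2.4 holds, and Lemma 3.2 applies. ∎

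These results apply to functions with bounded level sets, for which (1.4) is guaranteed.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.3 or 3.4, let $0<\pi_0<1$. There are $\kappa,\mu,\rho>0$ such that, for*

$$f(u,z)=\tfrac12\kappa u^2-\tfrac12\mu z^2+\rho z^4,$$

*the method started at a uniformly random point of the unit disc converges to the saddle point $0$ with probability at least $\pi_0$. The only other stationary points of $f$ are its two global minimizers.*

*Proof.* Choose a trap whose slope satisfies $2/(\pi\theta)\le1-\pi_0$. The substitution $x\mapsto\sqrt\rho\,x$ turns the iterates for $f$ into those for the function with $\rho=1$, because both sides of (2.1) scale in the same way. For small $\rho$, it maps the unit disc into the neighborhood given by Definition 2.1. ∎

## 4. Discussion

Searching backwards along an uphill direction preserves (1.4), but it can make a saddle point the typical limit. For the FR method there is a simple remedy: restart with $d_k=-g_k$ whenever $g_k^Td_k\ge0$. By Lemma 2.2 the resulting method has no traps. It also retains (1.4). If there are finitely many restarts, Theorem 3.3 of [1] applies from the last one. Otherwise, each restart lowers $f$ by at least a fixed multiple of $\|g_k\|^2$.

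The quadratic term in (2.1) is not essential. For the generalized Armijo rule, which is line search (B) of [1], the right-hand side of (2.1) is $\delta\alpha_kg_k^Td_k$. This changes the threshold $2$ for $\omega$ to $2(1-\delta)$. All steps in Case 1 of Theorem 3.3 and in Theorem 3.4 have $\omega<1.88$, so those two proofs also apply to that rule when $\delta\le0.06$.

We have not settled all values of the parameters. Theorem 3.3 includes the common choice $\lambda=1/2$, $\delta=10^{-4}$, but it leaves out the case where $\lambda>0.3$ and $\delta>1/40$. For the unmodified PRP method, we do not know whether there is a trap when $\lambda=1/2$ and $\delta$ is small.
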